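# Localising a change at the minimax detection rate in a Poisson process with a bounded intensity and a known baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time at which a Poisson intensity leaves a known constant baseline can be localised by testing $M$ nested hypotheses. Consider any class of intensities bounded by a given constant and stable when the change is delayed or attenuated. We prove that its minimax family-wise separation rate exceeds its minimax detection rate by at most a factor arbitrarily close to one, when detection is taken at smaller error levels that depend neither on $M$, nor on the exposure, nor on the shape of the change. Detection rates, and their sharp constants when they exist, therefore carry over to localisation. Without a fixed bound on the intensity, multiplying the exposure by a factor of order $\log\log\log M$ is sufficient for every class stable under delay, and necessary for some. A Gaussian counterpart of the upper bound is given for nested linear hypotheses.

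## 1 Introduction

Let $N$ be a Poisson process observed on $[0,1]$, with intensity $\lambda$ with respect to $L\,dt$ and distribution $P_\lambda$. The exposure $L>0$ and a constant baseline $\lambda_0>0$ are known, and an intensity is any nonnegative element of $\mathbb L_2([0,1])$. Detection asks whether $\lambda$ departs from $\lambda_0$, and localisation asks when it starts to do so. We compare the two problems without specifying the shape of the departure.

Set $D_t(\lambda)=\|(\lambda-\lambda_0)\mathbb 1_{[0,t]}\|_2$. For $M$ in $\mathbb N^*$, consider the nested hypotheses
$$H_k=\{\lambda:\ \lambda=\lambda_0\text{ on }[0,k/M]\},\qquad k=1,\dots,M,$$
so that the $\mathbb L_2$ distance from $\lambda$ to $H_k$ is $D_{k/M}(\lambda)$. A multiple testing procedure is a data-dependent, possibly randomised, set $\mathcal R$ of rejected hypotheses. Following [Fromont et al., 2016], it is assessed on a class $\mathcal S$ of intensities through
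$$\mathrm{FWER}(\mathcal R)=\sup_\lambda P_\lambda(\exists k:\ \lambda\in H_k,\ H_k\in\mathcal R),$$
$$\mathrm{FWSR}_\beta(\mathcal R,\mathcal S)=\inf\Big\{r>0:\ \inf_{\lambda\in\mathcal S}P_\lambda\big(H_k\in\mathcal R\text{ whenever }D_{k/M}(\lambda)\ge r\big)\ge1-\beta\Big\}.$$
The supremum in the FWER runs over all intensities. For $\alpha,\beta$ in $(0,1)$, the minimax Family-Wise Separation Rate $\mathrm{mFWSR}^M_{\alpha,\beta}(\mathcal S,L)$ is the infimum of $\mathrm{FWSR}_\beta(\mathcal R,\mathcal S)$ over the procedures with $\mathrm{FWER}(\mathcal R)\le\alpha$. For $M=1$ it is the minimax Separation Rate of the detection problem, denoted by $\mathrm{mSR}_{\alpha,\beta}(\mathcal S,L)$.

This formulation of localisation is due to [Fromont et al., preprint], which treats three classes of intensities with a single jump. The rate is $L^{-1/2}$ when the height is known or bounded away from zero, and $\sqrt{\log\log L/L}$ when the intensity is only known to be bounded. In each case the rate is free of $M$ and equals the detection rate (see also [Fromont et al., 2022]). The proofs control the fluctuations of explicit statistics over all the horizons $k/M$, and rely on the form of the jump.

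Other comparisons of the two problems that we know of also concern specified models. [Verzelen et al., 2023] determine detection thresholds and localisation errors for piecewise constant Gaussian means. [Vogt and Dette, 2015] estimate the onset of a gradual change under regularity conditions. [Hore and Ramdas, 2026] build confidence intervals from nested tests, with guarantees on their length for two i.i.d. segments.

General reductions, on the other hand, have a cost. Bonferroni's correction needs single tests with errors of order $1/M$. Bisection, used for functionals by [Donoho and Liu, 1991] and [Juditsky and Nemirovski, 2018], needs errors of order $1/\log M$ when nothing more is known about the tests. Reaching these errors by repetition multiplies the exposure by $\log\log M$.

We show that the coincidence found in [Fromont et al., preprint] is an instance of a general principle. Section 2 establishes it for all bounded classes that are stable under delay and attenuation. Section 3 shows that the bound is essential, and determines the order of the cost of removing it. Section 4 deals with confidence bounds and with the Gaussian model. Proofs are gathered in Section 5.

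## 2 Minimax multiple test for a change of arbitrary shape in a bounded intensity

For $s$ in $[0,1]$, the delayed intensity $\lambda^{\to s}$ equals $\lambda_0$ on $[0,s)$ and $\lambda(\cdot-s)$ on $[s,1]$. For $\rho$ in $(0,1]$, the attenuated intensity is $\lambda_\rho=\lambda_0+\rho(\lambda-\lambda_0)$, and $\mathcal S_\rho=\{\lambda_\rho:\lambda\in\mathcal S\}$. We call $\mathcal S$

- *delay stable* if $\lambda^{\to s}\in\mathcal S\cup\{\lambda_0\}$ for all $\lambda$ in $\mathcal S$ and all $s$;
- *star-shaped* if $\mathcal S_\rho\subset\mathcal S$ for all $\rho$.

Both properties hold for the usual models of a change with unknown onset and amplitude. For instance, extend $\lambda-\lambda_0$ by zero to $(-\infty,1]$. One may require this function to be a jump, a bump, a step function with at most $K$ jumps, monotone, convex, or a member of a centred Hölder or bounded variation ball. Adding a constraint $\lambda\le R$, with $R\ge\lambda_0$, preserves both properties.

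Rejecting $H_M=\{\lambda_0\}$ is a detection test. This gives the following bound, a case of the one in [Fromont et al., 2016] for closed collections.

**Proposition 1** (Minimax lower bound). *For all $\mathcal S$, $L$, $M$, $\alpha$ and $\beta$,*
$$\mathrm{mFWSR}^M_{\alpha,\beta}(\mathcal S,L)\ge\mathrm{mSR}_{\alpha,\beta}(\mathcal S,L).$$

For the converse we use procedures of the form $\mathcal R=\{H_k:k\ge\hat k\}$, with $\hat k$ in $\{1,\dots,M+1\}$. The main result converts any family of single tests into such a procedure. It involves no class of intensities, and no assumption on the dependence between the tests.

**Theorem 1** (From single tests to a multiple test). *Let $R\ge\lambda_0$ and $\rho$ in $(0,1)$. There exist $c,C>0$, depending only on $\rho$ and $R/\lambda_0$, such that the following holds for all $\alpha,\beta$ in $(0,1)$, all $L$ and all $M$, with*
$$\varepsilon=c\,(\alpha\wedge\beta)^C.\tag{1}$$
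*Let $\phi_1,\dots,\phi_M$ be possibly randomised tests such that $\phi_k$ uses $N$ only on $[0,k/M]$ and $P_{\lambda_0}(\phi_k=1)\le\varepsilon$. Then there exists a nonrandomised statistic $\hat k$ such that, for all $a,b$ in $\{1,\dots,M\}$:*

*(i) $P_\lambda(\hat k\le a)\le\alpha$ for every $\lambda$ in $H_a$;*

*(ii) $P_\lambda(\hat k>b)\le\beta$ for every $\lambda\le R$ such that $P_{\lambda_\rho}(\phi_k=0)\le\varepsilon$ for each $k\ge b$.*

Applied to the largest true index, (i) says that the FWER is at most $\alpha$. In (ii), power at each horizon separately becomes power at all horizons simultaneously. For a delay stable class, one detection test provides all the $\phi_k$.

**Theorem 2** (Minimax upper bound). *Let $R\ge\lambda_0$, let $\rho,\alpha,\beta$ be in $(0,1)$, and let $\varepsilon$ be given by (1). For every delay stable class $\mathcal S$ of intensities bounded by $R$, all $L$ and all $M$,*
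$$\mathrm{mFWSR}^M_{\alpha,\beta}(\mathcal S,L)\le\rho^{-1}\,\mathrm{mSR}_{\varepsilon,\varepsilon}(\mathcal S_\rho,L).$$

**Corollary 1.** *Assume in addition that $\mathcal S$ is star-shaped and that $\alpha+\beta<1$.*

*(i) For all $L$ and $M$,*
$$\mathrm{mSR}_{\alpha,\beta}(\mathcal S,L)\le\mathrm{mFWSR}^M_{\alpha,\beta}(\mathcal S,L)\le\rho^{-1}\,\mathrm{mSR}_{\varepsilon,\varepsilon}(\mathcal S,L).$$

*(ii) There exists $C_0=C_0(\alpha,\beta,\rho,R/\lambda_0)$ such that, for all $L$ and $M$,*
$$\mathrm{mFWSR}^M_{\alpha,\beta}(\mathcal S,C_0L)\le\rho^{-1}\,\mathrm{mSR}_{\alpha,\beta}(\mathcal S,L).$$

*(iii) Suppose that detection has a sharp rate $r_L$, that is, $\mathrm{mSR}_{\alpha',\beta'}(\mathcal S,L)/r_L\to1$ as $L\to\infty$ whenever $\alpha'+\beta'<1$. Then $\mathrm{mFWSR}^M_{\alpha,\beta}(\mathcal S,L)/r_L\to1$, uniformly in $M$.*

For the three classes of [Fromont et al., preprint], $\mathcal S_\rho$ is contained in a class of the same type. Theorem 2 thus derives their upper rates for every $M$ from the case $M=1$. For a bounded bump with unknown location, length and height, the detection rate $\sqrt{\log L/L}$ of [Fromont et al., 2022] is also the localisation rate. Corollary 1 applies to the other classes listed above whether or not their detection rate has been computed.

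*Comment.* The idea of the proof is as follows. Place the horizons on a line, with spacings given by a prior, so that the test outcomes form a $\{0,1\}$-valued function. We reject at a point $y$ in two cases.

In the first, the function has a non-negligible average on some interval ending at $y$. By the Hardy–Littlewood inequality this is unlikely under the null, however many scales are scanned. Under an alternative it handles the horizons following $b$, up to the largest scale at which the tests already tend to reject before $b$.

At all larger scales the function resembles a step located at $b$, and this is the second case. A step that persists over $n$ scales is exponentially rare under the null, at a rate that almost offsets the number of its possible positions. The slack $\rho<1$ tips the balance, and reverse hypercontractivity makes the probabilities of missing these steps summable in $n$.

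The prior is finally removed by the minimax theorem. The construction proves existence: it is not computationally efficient, and its constants are not meant for practical use.

## 3 The cost of multiplicity without a bound on the intensity

When the intensity is not bounded uniformly in $M$, the inequality of Theorem 2 can fail by an arbitrary factor, even with a growing amount of extra data.

**Proposition 2** (Minimax lower bound). *Let $\lambda_0=1$, $\alpha+\beta<1$, $\varepsilon$ in $(0,1)$ and $K\ge1$. There exist $c>0$ and $M_0$ such that, for every $M\ge M_0$ and for $L=M$, there are a delay stable class $\mathcal S$ and $r>0$ satisfying*
$$\mathrm{mSR}_{\varepsilon,\varepsilon}(\mathcal S_\rho,L)\le r\quad\text{for all }\rho\in[1/2,1],$$
$$\mathrm{mFWSR}^M_{\alpha,\beta}(\mathcal S,L')\ge Kr\quad\text{for all }L'\le c\,L\log\log\log M.$$
*This remains true if the FWER is only controlled over $\mathcal S$.*

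**Theorem 3** (Minimax upper bound). *Let $\alpha+\beta<1$. There exists $C(\alpha,\beta)$ such that, for every delay stable class $\mathcal S$, all $L$ and all $M\ge16$,*
$$\mathrm{mFWSR}^M_{\alpha,\beta}(\mathcal S,L')\le\mathrm{mSR}_{\alpha,\beta}(\mathcal S,L)\quad\text{whenever }L'\ge C(\alpha,\beta)\,L\,(1\vee\log\log\log M).$$

Over all delay stable classes, the worst-case ratio between the exposures needed for localisation and for detection is therefore of exact order $\log\log\log M$. The obstruction comes from very narrow bursts. Such a burst provides overwhelming evidence with a few points, yet contains no point at all with a fixed probability.

## 4 Links with confidence bounds and with the Gaussian model

### 4.1 Confidence bound for the onset of the change

Let $\tau(\lambda)=\sup\{t\in[0,1]:D_t(\lambda)=0\}$ be the onset. For $r>0$, let $\tau_r(\lambda)=\inf\{t\in[0,1]:D_t(\lambda)\ge r\}\wedge1$.

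**Corollary 2.** *Under the assumptions of Theorem 2, for every $r>\rho^{-1}\mathrm{mSR}_{\varepsilon,\varepsilon}(\mathcal S_\rho,L)$ there exists a statistic $\hat\tau$ such that*
$$\inf_\lambda P_\lambda\big(\tau(\lambda)\le\hat\tau\big)\ge1-\alpha,\qquad\inf_{\lambda\in\mathcal S}P_\lambda\big(\hat\tau\le\tau_r(\lambda)\big)\ge1-\beta.$$
*No such statistic exists if $r<\mathrm{mSR}_{\alpha,\beta}(\mathcal S,L)$.*

Thus $\hat\tau$ is an upper confidence bound for the onset, valid for all intensities. Over $\mathcal S$, it overshoots by no more than the time the change takes to reach the size $r$.

### 4.2 Nested linear hypotheses in Gaussian noise

Let $Y\sim\mathcal N(\theta,\sigma^2I_d)$ and let $V_1\supset\dots\supset V_M$ be linear subspaces of $\mathbb R^d$. Write $\Pi_k$ for the orthogonal projection onto $V_k^\perp$. For the hypotheses "$\theta\in V_k$" and a set $\Theta\subset\mathbb R^d$, define $\mathrm{mFWSR}^M_{\alpha,\beta}(\Theta,\sigma)$ as above, with the distances $\|\Pi_k\theta\|$. Let $\mathrm{mSR}^{(k)}_{\alpha,\beta}(\Theta,\sigma)$ be the minimax separation rate for the single hypothesis $V_k$, among tests based on $\Pi_kY$.

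**Theorem 4** (Gaussian upper bound). *For $\rho,\alpha,\beta$ in $(0,1)$, there exists $\varepsilon=\varepsilon(\rho,\alpha,\beta)>0$ such that, for all $d$, $M$, $(V_k)$, $\Theta$ and $\sigma$,*
$$\mathrm{mFWSR}^M_{\alpha,\beta}(\Theta,\sigma)\le\max_{k\le M}\mathrm{mSR}^{(k)}_{\varepsilon,\varepsilon}(\Theta,\sigma/\rho).$$

Suppose that $\theta=(\theta_1,\dots,\theta_M)$ is a sequence of vectors. The choice $V_k=\{\theta_1=\dots=\theta_k=0\}$ corresponds to a known baseline. The choice $V_k=\{\theta_1=\dots=\theta_k\}$ corresponds to an unknown one, and $\Pi_kY$ then consists of the first $k$ observations minus their mean.

## 5 Proofs

Lebesgue measure is denoted by $|\cdot|$.

### 5.1 A general construction

For an integer $B\ge16$, set $h_j=B^{-j}$. For a measurable $f:\mathbb R\to[0,1]$, let
$$e_j(f,x)=\int_{x-h_j}^{x+h_j}|f-\mathbb 1_{[x,\infty)}|=\int_{x-h_j}^xf+\int_x^{x+h_j}(1-f).$$
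This is a $2$-Lipschitz function of $x$. Let $T_j=\{x:e_j(f,x)\le2h_{j+1}\}$, and let $\sigma_f(x)$ be the number of $j\ge1$ such that $x\in T_j$. The first lemma is proved by an iterated covering argument, in the manner of [John and Nirenberg, 1961].

**Lemma 1** (Persistent steps are rare). *For all $n\ge1$,*
$$|\{x\in[0,1]:\sigma_f(x)\ge n\}|\le3\,(17/B)^{n-1}.$$

*Proof.* We start with a selection rule. Let $U$ be a bounded set in which each $x$ carries an index $i(x)\ge1$ with $x\in T_{i(x)}$. A selected point $x_l$ of index $i_l$ comes with the interval $C_l=[x_l-h_{i_l}/2,x_l+h_{i_l}/2]$. For $i=1,2,\dots$ in turn, select one after another points of index $i$ not covered by the previous intervals, until none is left. This takes finitely many steps for each $i$. Every $x$ in $U$ then lies in some $C_l$ with $i_l\le i(x)$, and the intervals $C_l'=(x_l-h_{i_l}/4,x_l+h_{i_l}/4)$ are disjoint.

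For $x_0$ in $T_j$, let $U_n(x_0,j)$ be the set of $x$ with $|x-x_0|\le h_j/2$ that belong to $T_i$ for at least $n$ indices $i>j$. We claim that
$$|U_n(x_0,j)|\le(17/B)^nh_j.\tag{2}$$
This is clear for $n=0$. For $n\ge1$, apply the selection to $U_n(x_0,j)$, with $i(x)$ the least $i>j$ such that $x\in T_i$. Then $U_n(x_0,j)\subset\bigcup_lU_{n-1}(x_l,i_l)$. By induction, it suffices to show that $\sum_lh_{i_l}\le17h_j/B$.

At most one $C'_l$ contains $x_0$, and it contributes at most $h_j/B$. On each of the others $\mathbb 1_{[x_0,\infty)}$ is constant, so that
$$\int_{C_l'}|f-\mathbb 1_{[x_0,\infty)}|\ge\frac{h_{i_l}}4-e_{i_l}(f,x_l)\ge\frac{h_{i_l}}8 .$$
These intervals are disjoint and contained in $[x_0-h_j,x_0+h_j]$. They therefore contribute at most $8e_j(f,x_0)\le16h_j/B$, which proves (2).

Finally, apply the selection to $\{x\in[0,1]:\sigma_f(x)\ge n\}$, with $i(x)$ the least $i\ge1$ such that $x\in T_i$. This set is covered by the $U_{n-1}(x_l,i_l)$. The $C'_l$ are disjoint subsets of $[-1/4,5/4]$, so $\sum_lh_{i_l}\le3$, and (2) concludes. □

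We now turn to an abstract experiment, in which $H_1,\dots,H_M$ and $A_1,\dots,A_M$ are sets of distributions of the observation. A *score* is a family of statistics $\Gamma(E)$, indexed by the subsets $E$ of $\{0,1\}^M$ and nondecreasing for inclusion. In our applications, $\Gamma(E)$ estimates the probability that the vector $z$ of test outcomes falls in $E$. Given $\gamma$ in $(0,1]$, $\varepsilon>0$ and a nonnegative function $\Psi$, consider two conditions.

**(C1)** There is a probability $Q_0$ on $\{0,1\}^M$, with $Q_0(z_k=1)\le\varepsilon$ for all $k$, such that
$$P(\Gamma(E)\ge t)\le t^{-2}Q_0(E)^{1+\gamma}$$
for all $t$ in $(0,1]$, all $a$, all $P$ in $H_a$ and all $E$ depending only on $z_1,\dots,z_a$.

**(C2)** For every $b$ and every $P$ in $A_b$, there is a probability $Q$ on $\{0,1\}^M$, with $Q(z_k=0)\le\varepsilon$ for $k\ge b$, such that
$$P(\Gamma(E)<t)\le\Psi(t,q)$$
for all $t,q$ in $(0,1]$ and all $E$ with $Q(E)\ge q$.

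Set $\eta=\gamma/8$ and $B=\lceil272^{4/\gamma}\rceil$, so that in particular $B\ge8/\eta$ and $B^{3/8}\ge68$. Let $n_0\ge2/\eta$ be an integer, write $n^+=\lfloor(1+\eta)n\rfloor$, and let $\mathbb G=\{n_0,n_0^+,(n_0^+)^+,\dots\}$. This sequence grows geometrically, since $n^+\ge(1+\eta/2)n$ on $\mathbb G$.

**Proposition 3.** *Assume (C1) and (C2) with $\varepsilon\le B^{-2}$, and let $t,\zeta$ be in $(0,1)$. There exists a randomised statistic $\hat k$ such that $P(\hat k\le a)\le\Delta$ for all $a$ and $P\in H_a$, and $P(\hat k>b)\le\Delta$ for all $b$ and $P\in A_b$, where*
$$\Delta=\frac{B^{n_0+3}\varepsilon}{t^2}+4B^22^{-n_0}+2\zeta+\Psi^*,\qquad\Psi^*=\Psi\Big(t,\frac1{2B^2}\Big)+\sum_{n\in\mathbb G,\ n\le\log(M/\zeta)}\Psi\Big(2^{-n},\frac12\Big).$$

*Proof.* For a statistic $\hat k$, put $\alpha_a=\sup_{P\in H_a}P(\hat k\le a)$ and $\beta_b=\sup_{P\in A_b}P(\hat k>b)$, with $\sup\varnothing=0$. Fix positive weights $\pi_1,\nu_1,\dots,\pi_M,\nu_M$ with sum one. In Steps 1 to 4 we construct $\hat k$ such that
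$$\sum_a\nu_a\alpha_a+\sum_b\pi_b\beta_b\le\Delta-\zeta.\tag{3}$$

*Step 1: the events.* Cut $[0,1)$ into consecutive left-closed intervals $I_1,I'_1,\dots,I_M,I'_M$, with $|I_k|=\pi_k$ and $|I_k'|=\nu_k$. For $z$ in $\{0,1\}^M$, let $f_z$ equal $z_k$ on $I_k\cup I_k'$, $0$ on $(-\infty,0)$ and $z_M$ on $[1,\infty)$. For $y$ in $[0,1)$, define
$$G_y=\Big\{z:\ \int_{y-h}^yf_z>B^{-n_0-3}h\ \text{ for some }h>0\Big\}.$$
The one-sided Hardy–Littlewood inequality [Riesz, 1932] states that $|\{y:\sup_{h>0}h^{-1}\int_{y-h}^yg>u\}|\le u^{-1}\int g$ for $g\ge0$. Applied to $f_z\mathbb 1_{[0,1)}$ and integrated under $Q_0$, it gives
$$\int_0^1Q_0(G_y)\,dy\le B^{n_0+3}\varepsilon.\tag{4}$$

A *triple* is $(n,j,v)$ with $n\in\mathbb G$, $j\ge n$ an integer, and $v\in h_{j+2}\mathbb Z\cap[0,1)$. We attach to it an event and an interval:
$$E(n,j,v)=\big\{z:\ e_i(f_z,v)\le h_{i+1}\text{ for at least }(1-\eta)n\text{ integers }i\in(j-n,j]\big\},$$
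$$Y(n,j,v)=\big[v+B^{n-1}h_j,\ v+B^{n^+-1}h_j\big).$$

For $x$ in $[0,1)$, write $v_j(x)=h_{j+2}\lfloor x/h_{j+2}\rfloor$. If $i\le j$ and $e_i(f_z,v_j(x))\le h_{i+1}$, the Lipschitz property yields $e_i(f_z,x)\le2h_{i+1}$. Moreover, each $i$ belongs to at most $n$ windows $(j-n,j]$. Hence the number of $j$ such that $z\in E(n,j,v_j(x))$ is at most $\sigma_{f_z}(x)/(1-\eta)\le2\sigma_{f_z}(x)$, and it vanishes unless $\sigma_{f_z}(x)\ge s:=\lceil(1-\eta)n\rceil$. By Lemma 1,
$$\int_0^12\sigma_{f_z}\mathbb 1_{\sigma_{f_z}\ge s}\le6(s+1)(17/B)^{s-1}\le34^nB^{1-(1-\eta)n}.$$
Integrating under $Q_0$, we obtain for each $n$ in $\mathbb G$
$$\sum_{j,v}h_{j+2}\,Q_0\big(E(n,j,v)\big)\le34^nB^{1-(1-\eta)n}.\tag{5}$$

*Step 2: the procedure.* Call a triple *rare* if $Q_0(E(n,j,v))\le B^{-n/2}$. For $y$ in $[0,1)$, set $\psi_y=1$ if

- $\Gamma(G_y)\ge t$, or
- $\Gamma(E(n,j,v))\ge2^{-n}$ for some rare triple with $y\in Y(n,j,v)$,

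and $\psi_y=0$ otherwise. For deterministic points $y_a\in I'_a$ chosen below, let
$$\hat k=1+\max\{a:\psi_{y_a}=0\},\qquad\max\varnothing=0.$$
This last operation is the closure method of [Marcus et al., 1976], used in the same way in [Fromont et al., preprint].

*Step 3: first kind error.* All the events entering $\psi_y$ depend on $f_z$ only through its restriction to $(-\infty,y]$. For $y$ in $I_a'$ they thus depend only on $z_1,\dots,z_a$. By (C1), every $P$ in $H_a$ satisfies
$$P(\psi_y=1)\le g(y):=t^{-2}Q_0(G_y)+\sum_{n,j,v}\mathbb 1_{Y(n,j,v)}(y)\,4^nB^{-\gamma n/2}Q_0\big(E(n,j,v)\big).$$
Since $|Y(n,j,v)|\le B^{(1+\eta)n+1}h_{j+2}$, inequalities (4) and (5) give
$$\int_0^1g\le\frac{B^{n_0+3}\varepsilon}{t^2}+B^2\sum_{n\ge n_0}\big(136\,B^{-\gamma/4}\big)^n\le\frac{B^{n_0+3}\varepsilon}{t^2}+2B^22^{-n_0}.\tag{6}$$
Choose $y_a$ in $I_a'$ with $\nu_ag(y_a)\le\int_{I_a'}g$. As $\hat k\le a$ implies $\psi_{y_a}=1$, the sum $\sum_a\nu_a\alpha_a$ is bounded by (6).

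*Step 4: second kind error.* Call $x\in[0,1)$ *bad* if some triple $(n,j,v_j(x))$ is not rare, or if $x\in[\inf I_b,\inf I_b+\zeta/M)$ for some $b$. By (5), the bad points have measure at most
$$\zeta+\sum_{n\ge n_0}B^{n/2}\,34^nB^{1-(1-\eta)n}\le\zeta+B\sum_{n\ge n_0}(34B^{-3/8})^n\le\zeta+2B2^{-n_0}.\tag{7}$$
This also bounds the total weight $\pi_b$ of the intervals $I_b$ made only of bad points. We show that $\beta_b\le\Psi^*$ for all the others, which together with (6) and (7) proves (3).

Let $x\in I_b$ be a point that is not bad, let $P\in A_b$, and let $Q$ be given by (C2). The function $\bar f=\int f_z\,dQ(z)$ is at least $1-\varepsilon$ on $[\inf I_b,\infty)$. Let $j\ge0$ be the least integer such that
$$\int_{x-h_{j+1}}^x\bar f\ge B^{-2}h_{j+1}.$$
This inequality holds as soon as $h_{j+1}\le\zeta/M$. Hence $j$ exists, $h_j>\zeta/M$, and $j\le\log(M/\zeta)$. Put $v=v_j(x)$. We split the points $y$ of $[x,1)$ into two groups.

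Suppose first that $y-x\le B^{n_0}h_{j+1}$. By the choice of $j$, the event
$$W=\Big\{z:\ \int_{x-h_{j+1}}^xf_z\ge\frac{h_{j+1}}{2B^2}\Big\}$$
satisfies $Q(W)\ge1/(2B^2)$. Taking $h=y-x+h_{j+1}$ and using $2(B^{n_0}+1)<B^{n_0+1}$, we see that $W\subset G_y$. So $\Gamma(W)\ge t$ implies $\psi_y=1$ for all the points of this group at once.

Suppose next that $y-x>B^{n_0}h_{j+1}$. Then $B^{n_0-1}h_j\le y-v<1$, so there is $n$ in $\mathbb G$ with $B^{n-1}h_j\le y-v<B^{n^+-1}h_j$, and necessarily $n\le j$. Thus $(n,j,v)$ is a triple and $y\in Y(n,j,v)$. It is rare because $x$ is not bad. So $\Gamma(E(n,j,v))\ge2^{-n}$ implies $\psi_y=1$.

For $1\le i\le j$, the minimality of $j$ gives
$$\int e_i(f_z,v)\,dQ(z)\le e_i(\bar f,x)+2h_{j+2}\le(B^{-2}+\varepsilon)h_i+2h_{j+2}\le4h_{i+2}.$$
By Markov's inequality, $Q(e_i(f_z,v)>h_{i+1})\le4/B\le\eta/2$. A second application, to the number of such $i$ in $(j-n,j]$, gives $Q(E(n,j,v))\ge1/2$ for every $n\le j$ in $\mathbb G$.

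By (C2), with probability at least $1-\Psi^*$ we have both $\Gamma(W)\ge t$ and $\Gamma(E(n,j,v))\ge2^{-n}$ for all $n\le j$ in $\mathbb G$. On this event $\psi_y=1$ throughout $[x,1)$. Since $y_a>x$ for $a\ge b$, it follows that $\hat k\le b$. Hence $\beta_b\le\Psi^*$.

*Step 5: removing the weights.* Let $\mathcal C\subset[0,1]^{2M}$ be the closed convex hull of the vectors $(\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_M)$ of all statistics. By (3), $\min_{w\in\mathcal C}\langle\omega,w\rangle\le\Delta-\zeta$ for every positive probability vector $\omega$, and by continuity for every probability vector. The minimax theorem provides a point of $\mathcal C$ whose coordinates are all at most $\Delta-\zeta$. Some finite mixture of statistics therefore has all its errors at most $\Delta$. □

*Remark.* Auxiliary randomisation can be removed by replacing $\hat k$ with $\min\{k:P(\hat k\le k\mid\text{data})\ge1/2\}$. By Markov's inequality, this at most doubles each error.

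### 5.2 Proof of Theorem 1

Condition (C2) will come from reverse hypercontractivity. This tool is used for a similar purpose in information theory by [Liu et al., 2019], as a substitute for the blowing-up lemma.

**Lemma 2.** *Let $U,U',U''$ be independent Poisson processes with finite intensity measures $\mu,\mu',\mu''$, where $\mu'\ge\kappa\mu$ and $\mu''\ge\kappa\mu$ for some $\kappa>0$. Let $p=1-(1+\kappa)^{-1/2}$. For all measurable $F,G$ with values in $[0,1]$,*
$$\mathbb E[F(U+U')\,G(U+U'')]\ge\big(\mathbb E[F(U+U')]\ \mathbb E[G(U+U'')]\big)^{1/p}.$$

*Proof.* On a product of finite probability spaces, let $\mathsf T$ be the operator that independently keeps each coordinate with probability $s$ and otherwise resamples it. Corollary 1.11 of [Mossel et al., 2013] states that $\|\mathsf TG\|_q\ge\|G\|_p$ for positive $G$, whenever $q<p<1$ and $s\le(1-p)/(1-q)$. Take $q=p/(p-1)$ and $s=(1-p)^2=1/(1+\kappa)$. For $F,G$ with values in $(0,1]$, the reverse Hölder inequality gives
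$$\mathbb E[F\,\mathsf TG]\ge\|F\|_p\|G\|_p\ge(\mathbb E F\ \mathbb EG)^{1/p}.$$
By approximation in $\mathbb L_1$, the inequality between the extreme terms extends to $[0,1]$-valued functions on any finite product of probability spaces.

Integrating out the parts of $U'$ and $U''$ in excess of $\kappa\mu$, we may assume that $\mu'=\mu''=\kappa\mu$. Write a Poisson process of intensity $(1+\kappa)\mu$ as the superposition of $n$ i.i.d. Poisson processes, and apply the inequality to these $n$ coordinates. Given the proportion $s_n$ of coordinates kept, the original and resampled superpositions have a common Poisson part of intensity $s_n(1+\kappa)\mu$, and independent remainders of intensity $(1-s_n)(1+\kappa)\mu$. Since $s_n\to s$ in probability, their joint distribution converges in total variation to that of $(U+U',U+U'')$. □

*Proof of Theorem 1.* Let $m=\lceil2/(1-\rho)\rceil$. Give each point of $N$ an independent uniform colour in $\{1,\dots,m\}$, and let $N^{(i)}$ consist of the points whose colour is not $i$. Form $Z^{(i)}$ by keeping each point of $N^{(i)}$ with probability $\rho m/(m-1)$ and adding an independent Poisson process of intensity $(1-\rho)\lambda_0$. Under $P_\lambda$, the process $Z^{(i)}$ has distribution $P_{\lambda_\rho}$. Define
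$$\Gamma_i(E)=\mathbb P\big((\phi_k(Z^{(i)}))_{k\le M}\in E\ \big|\ N^{(i)}\big),\qquad\Gamma(E)=\min_{i\le m}\Gamma_i(E).$$
These quantities do not involve $\lambda$, so $\Gamma$ is a score for the coloured process. Let $A_b$ be the set of intensities described in (ii).

To check (C1), let $Q_0$ be the distribution of $(\phi_k)_k$ under $P_{\lambda_0}$. Let $\lambda\in H_a$ and let $E$ depend only on $z_1,\dots,z_a$. Then $\Gamma_i(E)$ has mean $Q_0(E)$, so $P_\lambda(\Gamma_i(E)\ge t)\le Q_0(E)/t$.

The inequality of [Finner, 1992] states that, for $m$ independent variables and events $\Omega_i$ not depending on the $i$-th one, $\mathbb P(\bigcap_i\Omega_i)\le\prod_i\mathbb P(\Omega_i)^{1/(m-1)}$. Applied to the colour classes, it gives
$$P_\lambda(\Gamma(E)\ge t)\le\big(Q_0(E)/t\big)^{m/(m-1)}.$$
Hence (C1) holds with $\gamma=1/(m-1)$.

To check (C2), let $\lambda\in A_b$ and let $Q$ be the distribution of $(\phi_k)_k$ under $P_{\lambda_\rho}$. We have $N^{(i)}=U+U'$ and $Z^{(i)}=U+U''$, for independent Poisson processes $U,U',U''$ with respective intensities
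$$\rho\lambda,\qquad(1-1/m-\rho)\lambda\ge(1-\rho)\lambda/2,\qquad(1-\rho)\lambda_0.$$
Since $\lambda\le R$, Lemma 2 applies with $\kappa=(1-\rho)\lambda_0/(2R)$. Take $F=\mathbb 1_{\Gamma_i(E)<t}$, and let $G$ be the conditional probability, given $Z^{(i)}$, that the outcomes fall in $E$. Then
$$t\ge\mathbb E[F\,\Gamma_i(E)]=\mathbb E[FG]\ge\big(P_\lambda(\Gamma_i(E)<t)\,Q(E)\big)^{1/p}.$$
Summing over $i$ yields (C2) with $\Psi(t,q)=mt^p/q$.

It remains to fix the parameters. Let $\zeta=(\alpha\wedge\beta)/12$, and let $n_0\ge2/\eta$ be the least integer such that $4B^22^{-n_0}\le\zeta$ and $2m\sum_{n\ge n_0}2^{-pn}\le\zeta$. Take
$$t=\big(\zeta/(2mB^2)\big)^{1/p},\qquad\varepsilon\le\zeta t^2B^{-n_0-3}.$$
Then $\Delta\le6\zeta$. As $n_0$ is at most a constant times $\log(1/\zeta)$, the bound on $\varepsilon$ is met by a value of the form (1). Proposition 3 and the remark following it give a nonrandomised $\hat k$ whose errors are at most $12\zeta=\alpha\wedge\beta$. □

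### 5.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $r>\mathrm{mSR}_{\varepsilon,\varepsilon}(\mathcal S_\rho,L)$. Take a test $\phi$ of level $\varepsilon$ whose second kind error is at most $\varepsilon$ on the elements of $\mathcal S_\rho$ at distance at least $r$ from $\lambda_0$. To define $\phi_k$, shift the points of $N$ in $[0,k/M]$ to the right by $s=1-k/M$, fill $[0,s)$ with a simulated process of intensity $\lambda_0$, and apply $\phi$. This test has level $\varepsilon$.

Let $\lambda\in\mathcal S$, and let $b$ be the least index with $D_{b/M}(\lambda)\ge r/\rho$. If there is none, there is nothing to prove. Under $P_{\lambda_\rho}$, the process to which $\phi$ is applied has intensity $(\lambda^{\to s})_\rho$, whose distance to $\lambda_0$ is $\rho D_{k/M}(\lambda)$. For $k\ge b$ this distance is at least $r$, and the intensity belongs to $\mathcal S_\rho$ by delay stability. Thus $P_{\lambda_\rho}(\phi_k=0)\le\varepsilon$ for $k\ge b$. Theorem 1 gives a procedure with FWER at most $\alpha$ and $\mathrm{FWSR}_\beta$ at most $r/\rho$. □

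*Proof of Corollary 1.* Part (i) follows from Proposition 1, Theorem 2 and $\mathcal S_\rho\subset\mathcal S$. Part (iii) follows from (i) by letting $L\to\infty$ and then $\rho\to1$.

For (ii), split a process of exposure $C_0L$, with $C_0$ an integer, into $C_0$ independent processes of exposure $L$. Apply to each a test with errors $(\alpha,\beta)$, and reject if the frequency of rejections exceeds $(1+\alpha-\beta)/2$. By Hoeffding's inequality, both errors are at most $\exp(-C_0(1-\alpha-\beta)^2/2)$. Hence, for any class $\mathcal S$,
$$\mathrm{mSR}_{\varepsilon,\varepsilon}(\mathcal S,C_0L)\le\mathrm{mSR}_{\alpha,\beta}(\mathcal S,L),\qquad C_0=\Big\lceil\frac{2\log(1/\varepsilon)}{(1-\alpha-\beta)^2}\Big\rceil.\tag{8}$$
Combining this with (i) proves (ii). □

### 5.4 Proofs of Section 3

#### 5.4.1 Proof of Proposition 2

Rescale time to $[0,M]$, which multiplies all distances by the same factor. At exposure $L'=mM$, the process now has intensity $m\lambda$ with respect to Lebesgue measure, and $H_k$ states that $\lambda=1$ on $[0,k]$. Fix $u\ge2$ such that a Poisson variable of mean $u/2$ is at most $1$ with probability at most $\varepsilon$.

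*The class.* Let $n$ be the largest integer such that $2^{(6n+2)^n}\le M$. Then $\log n\sim\log\log\log M$. Set
$$\ell_i=2^{(6n+2)^i},\qquad w_i=\ell_{i+1}^{-2}.$$
Let $J_n=(M-\ell_n,M]$. For $i=n-1,\dots,0$, let $J_i$ be one of the $\ell_{i+1}/\ell_i$ consecutive right-closed intervals of length $\ell_i$ that partition $J_{i+1}$. Write $J=(J_0,\dots,J_n)$, and let $t_i$ be the right endpoint of $J_i$.

The *bursts* $K_i=(t_i-2w_i,t_i-w_i]$, $0\le i<n$, are disjoint and appear in increasing order of $i$. Let $\lambda_J$ equal $u/w_i$ on $K_i$ and $1$ elsewhere, and let $\mathcal S$ consist of all the delays of all the $\lambda_J$. The norm of $(\lambda_J-1)\mathbb 1_{K_i}$ is $r_i=(u-w_i)/\sqrt{w_i}$. We take $r=r_0$. For large $M$ we have $r_1/r_0\ge\ell_2/\ell_1\ge K$.

*Detection for $m=1$.* Reject if, for some $i<n$, the interval $(M-\ell_{i+1},M]$ contains two points at distance at most $w_i$. Under the baseline, the expected number of such pairs is at most $\sum_i\ell_{i+1}w_i\le2/\ell_1$, which is at most $\varepsilon$ for large $M$.

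Suppose that $(\lambda_J^{\to s})_\rho$ is at distance at least $r$ from the baseline. Then $K_0+s\subset[0,M]$. Let $i$ be the last index with $K_i+s\subset[0,M]$. We have $t_{i+1}+s\ge M$, so that $K_i+s\subset(M-\ell_{i+1},M]$. The number of points in $K_i+s$ is Poisson with mean at least $\rho u\ge u/2$. The test therefore rejects with probability at least $1-\varepsilon$.

*Localisation for $m\le(\log n)/(2u)$.* Suppose that a procedure has FWER at most $\alpha$ over $\mathcal S$ and $\mathrm{FWSR}_\beta<r_1$. Let $\hat k$ be its smallest rejected index, and write $P_J$ for the distribution under $\lambda_J$. The hypotheses $H_k$ with $k\le\inf J_1$ are true, and $H_{t_1}$ is at distance at least $r_1$. Hence
$$P_J(\hat k\in J_1)\ge1-\alpha-\beta\quad\text{for all }J.\tag{9}$$

The counts $X_i=N(K_i)$ are independent Poisson variables of mean $mu$, and $e^{mu}\le\sqrt n$. For $1\le i<n$, let
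$$\Omega_i=\{X_i=0\text{ and }X_l\le n\text{ for all }l<i\}.$$
Since $\mathbb E\,2^{X_l}=e^{mu}$, the probability that no $\Omega_i$ occurs is at most
$$(1-n^{-1/2})^{n-1}+n^{3/2}2^{-n}=o(1).$$

Let $P_J^i$ be the distribution obtained by resetting the intensity to $1$ on $K_0,\dots,K_i$. It depends on $J$ only through $J_{i+1},\dots,J_n$. On $\Omega_i$, and for $M$ so large that $u\le\ell_1$,
$$\frac{dP_J}{dP^i_J}=\prod_{l\le i}\Big(\frac u{w_l}\Big)^{X_l}e^{-m(u-w_l)}\le\prod_{l=1}^i\ell_l^{3n}\le\ell_i^{6n}.$$
Now draw $J$ uniformly. Given $J_{i+1},\dots,J_n$, the interval $J_i\supset J_1$ is uniform among $\ell_{i+1}/\ell_i$ disjoint intervals. Therefore
$$\mathbb E\,P_J(\hat k\in J_1,\ \Omega_i)\le\ell_i^{6n}\,\mathbb E\,P_J^i(\hat k\in J_i)\le\frac{\ell_i^{6n+1}}{\ell_{i+1}}=\frac1{\ell_i}.$$
Summing over $i$ gives $\mathbb E\,P_J(\hat k\in J_1)\le2/\ell_1+o(1)$, which contradicts (9) for large $M$. The minimax rate is thus at least $r_1\ge Kr$, and the result holds with $c=1/(4u)$. □

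#### 5.4.2 Proof of Theorem 3

Take $\gamma=1$, $\zeta=(\alpha\wedge\beta)/12$ and $t=1/(4B^2)$. Choose $n_0\ge16$ with $4B^22^{-n_0}\le\zeta$, and set $\varepsilon=\zeta t^2B^{-n_0-3}$. Let $r>\mathrm{mSR}_{\alpha,\beta}(\mathcal S,L)$ and $A_b=\{\lambda\in\mathcal S:D_{b/M}(\lambda)\ge r\}$. By (8) and the shifting argument of Section 5.3 with $\rho=1$, there are tests $\phi_k$ at exposure $C_0L$, using only $[0,k/M]$, that have level $\varepsilon$ and second kind error at most $\varepsilon$ on $A_b$ for $k\ge b$.

If $L'\ge2mC_0L$ for an integer $m$, thinning provides two groups of $m$ independent processes of exposure $C_0L$. In each group, compute the proportion of processes whose outcomes $(\phi_k)_k$ fall in $E$, and let $\Gamma(E)$ be the smaller of the two proportions.

By Markov's inequality and the independence of the groups, (C1) holds with $\gamma=1$. By Chernoff's bound, (C2) holds with $\Psi(t',q)=2e^{-mq/8}$ for $t'\le q/2$, and $\Psi=1$ otherwise. The sum defining $\Psi^*$ has at most $C\log\log(M/\zeta)$ terms, for an absolute constant $C$, so
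$$\Psi^*\le2e^{-m/(16B^2)}+2Ce^{-m/16}\log\log(M/\zeta).$$
This is at most $2\zeta$ for some $m\le C'(\alpha,\beta)(1\vee\log\log\log M)$. Then $\Delta\le6\zeta$, and Proposition 3 concludes. □

### 5.5 Proofs of Section 4

#### 5.5.1 Proof of Corollary 2

Choose $r'$ strictly between $\rho^{-1}\mathrm{mSR}_{\varepsilon,\varepsilon}(\mathcal S_\rho,L)$ and $r$, and then $M$ such that $r'^2+R^2/M\le r^2$. Let $\hat k$ be the statistic of Section 5.3 for the separation $r'$, and set $\hat\tau=(\hat k/M)\wedge1$.

If $\hat\tau<\tau(\lambda)$, a true hypothesis is rejected, which has probability at most $\alpha$. If $\lambda\in\mathcal S$ and $\tau_r(\lambda)<1$, then $b=\lfloor M\tau_r(\lambda)\rfloor$ satisfies $D_{b/M}(\lambda)^2\ge r^2-R^2/M\ge r'^2$. Hence $\hat\tau\le b/M\le\tau_r(\lambda)$ with probability at least $1-\beta$. The case $\tau_r(\lambda)=1$ is trivial.

Conversely, given such a statistic, the test $\mathbb 1_{\hat\tau<1}$ has level $\alpha$, and has power at least $1-\beta$ at every $\lambda\in\mathcal S$ with $D_1(\lambda)>r$. Hence $r\ge\mathrm{mSR}_{\alpha,\beta}(\mathcal S,L)$. □

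#### 5.5.2 Proof of Theorem 4

Let $r$ exceed the right-hand side. Let $\phi_k$, based on the $k$-th projection, have both errors at most $\varepsilon$ at separation $r$ and noise level $\sigma/\rho$. Let $A_b=\{\theta\in\Theta:\|\Pi_b\theta\|\ge r\}$, and note that $\|\Pi_k\theta\|$ is nondecreasing in $k$.

Write $Y=\theta+\sigma\xi$. With $\xi'$ an independent standard Gaussian vector, put
$$Z=Y+\sigma\sqrt{\rho^{-2}-1}\,\xi'=\theta+(\sigma/\rho)\,\tilde\xi,\qquad\Gamma(E)=\mathbb P\big((\phi_k(\Pi_kZ))_k\in E\mid Y\big).$$
The vectors $\xi$ and $\tilde\xi$ are standard Gaussian with correlation $\rho$. For nonnegative $F$ and $G$, the inequalities of [Nelson, 1973] and [Borell, 1982] read
$$\|\mathbb E[G(\tilde\xi)\mid\xi]\|_2\le\|G\|_{1+\rho^2},\qquad\mathbb E[F(\xi)G(\tilde\xi)]\ge\|F\|_{1-\rho}\|G\|_{1-\rho}.$$

Let $Q_0$ be the distribution of the outcomes when $\theta=0$. If $\theta\in V_a$, the vectors $\Pi_kZ$, $k\le a$, do not depend on $\theta$. For $E$ depending only on $z_1,\dots,z_a$, the first inequality then gives $\mathbb E\,\Gamma(E)^2\le Q_0(E)^{2/(1+\rho^2)}$. By Markov's inequality, (C1) holds with $\gamma=(1-\rho^2)/(1+\rho^2)$.

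The second inequality, used as in Section 5.2, gives (C2) with $\Psi(t,q)=t^{1-\rho}/q$. We conclude by Proposition 3, with the parameters chosen as in Section 5.2 for $m=1$ and $p=1-\rho$. □
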